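# How Well Can a Reduced-Rank Hidden Markov Model Keep Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-Rank Hidden Markov Models (RR-HMMs) were proposed as a way to obtain the smooth evolution of a very large HMM from a transition matrix of small rank $k$. We ask how regular the timing of such a model can be. In a $k$-state HMM, a waiting time with mean $\mu$ has variance at least $\mu^2/k-\mu$, by a theorem of Aldous and Shepp. We show that this inequality fails when the number of states is replaced by the rank, for every $k\ge3$. Its leading term survives: in every rank-$k$ model, with any number of states, the variance is at least $\mu^2/k-C\mu$ for an absolute constant $C$. We also find the exact second-order term for each $k$. The least possible variance is $(\mu-d)^2/k-(\mu-d)+o(\mu)$, where $d=\lfloor (k-1)/2\rfloor$. For slow dynamics, an unlimited supply of states at rank $k$ is therefore worth exactly $d$ steps of deterministic delay.

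## 1 Introduction

Latent variable models are often used to simulate systems that move at a steady pace, such as a pendulum or a robot on a fixed route. Small HMMs do this badly. They can advance slowly only by waiting a random time in each state, and the resulting motion is irregular.

Siddiqi, Boots and Gordon [1] introduced the RR-HMM partly to address this problem. An RR-HMM may have any number of states, but its transition matrix has rank $k$, so inference takes place in $\mathbb R^k$. They showed that rank 3 allows sets of predictive distributions that no small HMM can produce. They also simulated a clock pendulum with a learned 10-dimensional model, where a 10-state HMM gave jerky motion. This raises a question: *how much better a clock is a rank-$k$ RR-HMM than a $k$-state HMM?*

We measure a clock by the variance of the time until it ticks, given the mean $\mu$ of that time. For $k$ states and $\mu\ge k$ the optimum is $\mu^2/k-\mu$, attained by $k$ geometric stages in series [2, 3]. This bound counts states, so it is vacuous for a large RR-HMM. The $k$-dimensional linear representation does not give such a bound either, since general linear models of dimension $k$ can have variance of order $\mu^2/k^2$ [8].

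We show that rank limits accuracy in the same way as the number of states, up to an error $O(\mu)$ that is uniform in $k$. We then determine this error asymptotically for every $k$. The optimal model has $k$ geometric stages and a one-step pause between successive pairs of stages. A small perturbation makes these pauses cost no rank.

Section 2 sets up the problem and gives a four-state example. Section 3 contains the construction and the main theorems, which are proved in the Appendix.

## 2 Reduced-Rank Timers

An RR-HMM has a column-stochastic transition matrix $T$ of rank at most $k$ and an initial distribution in the range of $T$ [1]. Designate some observations as *ticks*, and let $o_y$ be the probability that state $y$ emits one. Write the initial distribution as a row vector $\pi$ and put $Q=\operatorname{diag}(1-o)\,T^{\mathsf T}$. The time $\tau$ of the first tick satisfies

$$\Pr[\tau>t]=\pi Q^t\mathbf 1,\qquad t=0,1,\dots \tag{2.1}$$

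**Definition 1.** A *rank-$k$ timer* consists of a probability vector $\pi$ and a row-substochastic matrix $Q$ of any finite size, such that $\pi$ and the rows of $Q$ span a space of dimension at most $k$. We require the waiting time (2.1) to have a finite mean $\mu$. The infimum of $\operatorname{Var}\tau$ over rank-$k$ timers with mean $\mu$ is denoted $V_k(\mu)$.

Every such timer comes from an RR-HMM of rank at most $k$ with two observations. To obtain $T^{\mathsf T}$, normalize the rows of $Q$ and use $\pi$ in place of any zero row.

The Aldous–Shepp theorem [2] says that the absorption time of a continuous-time chain with $m$ transient states has variance at least its squared mean divided by $m$. Giving each discrete step an independent exponential duration of mean 1 yields, for an $m$-state HMM,

$$\operatorname{Var}\tau\ \ge\ \mu^2/m-\mu . \tag{2.2}$$

For $\mu\ge m$, equality holds for a sum of $m$ independent geometric variables with the same mean. We call $m_{\rm eff}=\mu^2/(\operatorname{Var}\tau+\mu)$ the *effective number of states* of a timer. Any HMM with the same mean and no larger variance has at least $m_{\rm eff}$ states.

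### 2.1 A Rank-3 Timer That Beats Three States

Consider

$$Q=\frac16\begin{pmatrix}5&1&0&0\\0&5&1&0\\0&0&5&1\\0&0&0&0\end{pmatrix},\qquad \pi=\frac1{126}(125,0,0,1).$$

This timer has rank 3, because

$$25\,(5,1,0,0)-5\,(0,5,1,0)+(0,0,5,1)=(125,0,0,1).$$

With probability $125/126$, $\tau-1$ is a sum of three geometric variables of mean 6. Otherwise $\tau=1$. Hence $\mu=132/7$, $\operatorname{Var}\tau=4500/49$ and $m_{\rm eff}=363/113>3.21$.

Running two timers in succession adds their means and variances, and the rank of the result is at most the sum of their ranks. So whenever 3 divides $k$, some rank-$k$ timer beats every HMM that has the same mean and at most $1.07k$ states.

## 3 Optimal Reduced-Rank Timers

In the example, an alternating combination of rows is almost a deterministic transition. We use such combinations to insert pauses into a chain of $k$ slow stages, and then show that no other design does better.

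### 3.1 The Construction

Let $e_y$ denote the point mass at $y$, and let $p>0$ be small. Take *slow states* $s_1,\dots,s_k$ and a *pause state* $w_i$ for each odd $i$ with $3\le i\le k$. There are $d=\lfloor(k-1)/2\rfloor$ pause states. Put $\varepsilon_i=p^{1-i/(k+1)}$ if $w_i$ exists and $\varepsilon_i=0$ otherwise, and define

$$\rho_i=(1-\varepsilon_i)e_{s_i}+\varepsilon_ie_{w_i},\qquad p_i=p/(1-\varepsilon_i).$$

The timer is built in three steps.

1. The row of $s_i$ is $Q_i=(1-p_i)\rho_i+p_ie_y$, where $y=w_{i+1}$ if that state exists and $y=s_{i+1}$ otherwise. For $i=k$ the second term is omitted.

2. For each odd $i\le k$, form
$$r_i=Q_i-\frac{p_i}{1-p}\,Q_{i+1}+\frac{p_i\,p}{(1-p)(1-p_{i+2})\,\varepsilon_{i+2}}\,Q_{i+2},$$
omitting terms whose index exceeds $k$. The entries at $s_{i+1}$ and $w_{i+2}$ cancel, so $r_i\ge0$. Let $\bar r_i$ be $r_i$ normalized to sum to 1.

3. Set $\pi=\bar r_1$, and let the row of $w_i$ be $\bar r_i$.

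All these vectors lie in the span of $Q_1,\dots,Q_k$, so the timer has rank at most $k$. Since $\bar r_i$ is close to $\rho_i$, each $w_i$ delays the start of stage $i$ by one step. The third term of $r_i$ occasionally skips a stage. The rapid growth of $\varepsilon_i$ with $i$ makes these skips negligible.

### 3.2 Theoretical Guarantees

The first theorem applies to all ranks, all means and all numbers of states.

**Theorem 2.** *There is an absolute constant $C$ such that every rank-$k$ timer with mean $\mu$ satisfies*
$$\operatorname{Var}\tau\ \ge\ \frac{\mu^2}{k}-C\mu .$$

Taking $C\ge1$, we get $m_{\rm eff}\le Ck$ for every timer. We also get $m_{\rm eff}\le(1+O(k/\mu))\,k$ as $\mu/k\to\infty$. The constant-factor gain of Section 2.1 is thus the most that low rank can offer, and it is available only while $\mu/k$ stays bounded.

The second theorem identifies the gain that remains for slow timers.

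**Theorem 3.** *Fix $k\ge1$ and let $d=\lfloor(k-1)/2\rfloor$. As $\mu\to\infty$,*
$$V_k(\mu)=\frac{(\mu-d)^2}{k}-(\mu-d)+o(\mu)=\frac{\mu^2}{k}-\Bigl(1+\frac{2d}{k}\Bigr)\mu+o(\mu).$$
*The timers of Section 3.1 attain this value.*

Both lower bounds study $\Psi(z)$, the least mean squared error with which any state can time an interval of length $z$. Wherever $\Psi$ grows slowly we find linearly independent rows, which leads to Theorem 2. For Theorem 3 we reduce a nearly optimal timer to a chain of $k$ stages whose transition weights may be negative. Only the weights for skipping a single stage can be significantly negative, and two consecutive weights of this kind are together worth at most one step of delay.

### 3.3 Repeated Ticks

Because Theorem 2 is uniform in $k$, it also covers clocks whose successive periods are correlated.

**Corollary 4.** *Let $\tau_N$ be the time of the $N$th tick of a rank-$k$ RR-HMM, and suppose $\mathbb E\tau_N=N\mu<\infty$. Then $\operatorname{Var}\tau_N\ge N(\mu^2/k-C\mu)$.*

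*Proof.* Add the number $c\in\{0,\dots,N-1\}$ of earlier ticks to the state. The initial vector and all rows of the resulting timer lie in $\operatorname{range}(T)\otimes\mathbb R^N$. Apply Theorem 2 with rank $Nk$. ∎

For a slow rank-$k$ clock, the standard deviation of the tick time therefore reaches about one period within $k$ ticks.

### 3.4 Nonnegative Factors and Observable Representations

The factors of $T$ are allowed to have negative entries in [1], and this freedom is needed for optimal timing. Suppose $Q=XY$ with nonnegative factors of inner dimension $k$, scaled so that $Y\mathbf 1=\mathbf 1$. Then $\Pr[\tau-1>t]=(\pi X)(YX)^t\mathbf 1$. So $\tau-1$ is a $k$-state waiting time, possibly mixed with an atom at 0, and it obeys (2.2) with $m=k$. Nonnegative factors thus yield at most one free step, which is suboptimal for $k\ge5$.

Theorem 2 does not extend to all $k$-dimensional observable representations. The density $2e^{-t}(1-\cos t)$ on $t\ge0$ has mean 2 and variance 1, and its survival function is a combination of three exponentials. Round such a variable up to a fine grid, and restart after each tick. This process has a 3-dimensional observable representation and $\operatorname{Var}\tau=(1/4+o(1))\mu^2$. No rank-3 RR-HMM can match it.

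## 4 Related Work

### 4.1 Phase-Type Distributions and Clocks

Waiting times of finite Markov chains are known as phase-type distributions. Aldous and Shepp [2] proved that the Erlang law is the least variable one of a given order, and O'Cinneide [4] strengthened this to a comparison in convex order. Telek [3] solved the discrete-time problem. The second-moment identity at the end of our proof is the one behind the martingale argument of [2], applied here to a signed chain.

Inequality (2.2) is also the classical benchmark for discrete-time quantum clocks [5, 6]. The closest work in spirit is that of Vieira, Ku and Budroni [7]. They show that a quantum memory that is measured and prepared afresh at every step can outperform a classical memory of the same dimension. Their constraint is Hilbert space dimension, and their objective is the probability of a given output sequence.

For matrix-exponential laws, which are constrained only by linear dimension, Battagliola and Peralta [8] obtain relative variance of order $1/k^2$. Theorem 2 shows that low-rank transitions cannot give an improvement of this order.

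### 4.2 Low-Rank Models and Positive Operators

Earlier separations between rank and number of states include the predictive polygons of [1] and a three-state, rank-2 example of Chiu, Deng and Rush [9]. Our four-state timer is a weighted relative of the standard $4\times4$ matrix with rank 3 and nonnegative rank 4 [10].

In approximation theory, Videnskii [11] gave a lower bound on the largest one-step second moment of a positive operator of finite rank. Lemma 6 below adapts the sign-pattern argument used for bounds of that kind. A worst-case one-step bound does not suffice here, because a timer can avoid its noisy states. Lemma 5 is the usual maximal-volume, or barycentric spanner, argument [12].

## 5 Discussion

Extra states at fixed rank can make the set of predictive distributions much richer, but they improve timing only slightly. This is consistent with the pendulum experiment of [1]. As its authors point out, the spectral algorithm returns a predictive state representation that need not correspond to any RR-HMM. A learned model that violates Theorem 2 is certainly not an RR-HMM of that rank.

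Two questions remain open. We have not optimized $C$, although Theorem 3 shows that $C\ge2$. The error term in Theorem 3 is not shown to be uniform in $k$, and we do not know whether $C=2$ is admissible. We also do not know the supremum of $m_{\rm eff}/k$, which lies between $121/113$ and $C$.

## 6 Appendix: Proofs

Theorem 2 follows from Lemmas 5–9. The lower bound in Theorem 3 also uses Lemmas 10 and 11.

*A remark on notation.* For a signed measure $\rho$ and a function $f$ on states, $\rho[f]=\sum_y\rho(y)f(y)$. We put
$$g=\mu/k,\qquad L=\ln g.$$
We assume throughout that $g$ is large, since for bounded $g$ Theorem 2 is trivial once $C$ is large enough. Implied constants are absolute in Sections 6.1–6.3 and may depend on $k$ in Sections 6.4–6.5. They never depend on the number of states.

### 6.1 Preliminaries

Delete the states that cannot be reached from $\pi$. The waiting time from each remaining state has finite moments. Now add three states:

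- an absorbing state $\partial$, which receives the missing mass of each row;
- a state $y_1$ with row $e_\partial$;
- a state $y_\pi$ with row $\pi$.

The resulting stochastic matrix $P$ has rank at most $k+1$, and $\tau$ is the hitting time of $\partial$. Define

$$h(y)=\mathbb E_y\tau,\qquad q_y(z)=\mathbb E_y(\tau-z)^2,\qquad \Psi(z)=\min_y q_y(z),$$
$$\ell_z(y)=\Psi(z)-q_y(z-1),\qquad \delta(z)=\max_y\ell_z(y)=\Psi(z)-\Psi(z-1).$$

Each $q_y(z)-z^2$ is affine in $z$. Hence $\Psi(z)-z^2$ and $\ell_z(y)$ are concave in $z$.

Because of $y_1$, we have $\Psi(1)=0$, and for $z\ge1$ the minimum defining $\Psi(z)$ is attained at some $x\ne\partial$. We call $\nu=P(x,\cdot)$ a *row at $z$*. Conditioning on the first step gives $q_x(z)=\nu[q_\cdot(z-1)]$. Therefore

$$\nu[\ell_z]=0\quad\text{and}\quad\delta(z)\ge0\qquad(z\ge1). \tag{6.1}$$

The next two lemmas are the only uses of rank in the proof of Theorem 2.

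**Lemma 5.** $\sum_y\max_xP(x,y)\le k+1$.

*Proof.* Let $r=\operatorname{rank}P$, and choose an $r\times r$ submatrix with the largest absolute determinant. By Cramer's rule, every row of $P$ is a combination of the $r$ chosen rows with coefficients in $[-1,1]$. It is therefore bounded entrywise by their sum, which has mass $r$. ∎

**Lemma 6.** *Suppose $1\le t_0<\dots<t_N$ and $\ell_{t_j}+\ell_{t_{j+1}}\le-1$ on all states, for each $j<N$. Then $N\le k$.*

*Proof.* We first show that $\ell_{t_i}+\ell_{t_j}\le-1$ for all $i<j$. Fix a state. If $\ell_{t_i}\ge\ell_{t_j}$ there, concavity gives $\ell_{t_{i+1}}\ge\ell_{t_j}$, and the claim follows. The other case is symmetric.

Let $\nu_j$ be a row at $t_j$, and suppose $\sum_jc_j\nu_j=0$ with $c\ne0$. Since each row has mass 1, both signs occur among the $c_j$. Put $\theta=\frac12+\max_{j:c_j>0}\ell_{t_j}$. By (6.1), $\nu_j[\theta]\ge\frac12$ when $c_j>0$. When $c_j<0$ we have $\theta\le-\frac12-\ell_{t_j}$, so $\nu_j[\theta]\le-\frac12$. Thus $\sum_jc_j\nu_j[\theta]>0$, a contradiction. So the $N+1$ rows are independent. ∎

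### 6.2 Supporting Lemmas

Let $Z=1+(k+1)g$ and $t_0=1$. Let $t_{j+1}$ be the first $z\in(t_j,Z]$ for which $\ell_{t_j}+\ell_z\le-1$ on all states, or $Z$ if there is none. This is well defined by continuity, since $\max_y2\ell_{t_j}(y)\ge0$. By Lemma 6, $t_{k+1}=Z$. For $0\le j\le k$ put

$$b_j=t_{j+1}-t_j,\qquad\psi_j(u)=\Psi(t_j+u)-\Psi(t_j),\qquad\delta_j=\psi_j(1)\ge0 .$$

The following lemma shows that $\Psi$ grows almost quadratically on each of these intervals.

**Lemma 7.** *For $0\le u\le b_j$,*
$$\psi_j(u)\ge2\psi_j(u/2-1)+u^2/2-1. \tag{6.2}$$
*Moreover, $\psi_j\ge-1/4$ on $[0,1]$, and for $1\le u\le b_j$,*
$$\psi_j(u)\ge u^2+u\delta_j/6-O(u\ln(u+2)). \tag{6.3}$$

*Proof.* Since $q_y$ is a monic quadratic,
$$q_y(t_j-1)+q_y(t_j+u-1)=2q_y(t_j+u/2-1)+u^2/2 .$$
Hence $\max_y(\ell_{t_j}+\ell_{t_j+u})=\psi_j(u)-2\psi_j(u/2-1)-u^2/2$. This is at least $-1$ for $u\le b_j$, by the choice of $t_{j+1}$, which proves (6.2).

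By (6.1), $\psi_j$ is nondecreasing on the nonnegative integers. By concavity of $\psi_j(u)-u^2$, it lies at most $1/4$ below its linear interpolation between consecutive integers. So $\psi_j\ge-1/4$ on $[0,1]$ and $\psi_j\ge\delta_j-1/4$ on $[1,\infty)$.

Let $\xi(u)=\psi_j(u)/(u+2)-(u+2)$. Then $\xi\ge\delta_j/6-7$ on $[1,4]$, and (6.2) gives $\xi(u)\ge\xi(u/2-1)-2$ for $4<u\le b_j$. The map $u\mapsto u/2-1$ halves $u+2$. Iterating gives $\xi(u)\ge\delta_j/6-7-2\log_2(u+2)$, which implies (6.3). ∎

Define the *surplus* of interval $j$ as $S_j=\psi_j(b_j)-2gb_j+g^2$. We have $\sum_jb_j=(k+1)g$ and $\Psi(Z)\le\pi[q_\cdot(Z)]=\operatorname{Var}\tau+(g+1)^2$. It follows that

$$\sum_{j=0}^kS_j\ \le\ \operatorname{Var}\tau-\mu^2/k+2g+1. \tag{6.4}$$

Call $j$ *regular* if $g/2\le b_j\le2g$. By Lemma 7 there is an absolute constant $C_1\ge1$ such that

$$S_j\ge\begin{cases}(b_j-g)^2+g\delta_j/12-C_1gL&\text{if $j$ is regular,}\\ g^2/8&\text{otherwise.}\end{cases} \tag{6.5}$$

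These two inequalities already give Theorem 2 with $O(\mu L)$ in place of $C\mu$. To remove the logarithm we compare two rows from each regular interval. Let $\nu_j$ be a row at $t_j+1$, let $\nu_j'$ be a row at $t_j+b_j/2-1$, and put $\lambda_j=L+\delta_j$.

**Lemma 8.** *Let $j$ be regular, let $u\in\{1,\,b_j/2-1\}$, and let $\nu=P(x,\cdot)$ be a row at $t_j+u$. Then*
$$\delta(t_j+u)\le\delta_j+2u,\qquad h(x)=t_j+O(\lambda_j),\qquad\nu\bigl[|h-t_j|\bigr]=O(\lambda_j).$$

*Proof.* The function $\Lambda_y(v)=q_y(t_j+v)-\Psi(t_j)-v^2$ is affine with slope $2(t_j-h(y))$. The minimum of these functions is the concave function $\Phi(v)=\psi_j(v)-v^2$. We have $\Phi(0)=0$ and $\Phi(1)=\delta_j-1$, so $\Phi(v)\le v\delta_j$ for $v\ge1$. By (6.3), $\Phi(b_j)\ge-O(gL)$.

The first claim follows from $\Phi(u)-\Phi(u-1)\le\Phi(1)-\Phi(0)$.

The slope of $\Lambda_x$ is a supergradient of $\Phi$ at $u$. It is at most $\delta_j-1$ and at least $(\Phi(b_j)-\Phi(u))/(b_j-u)\ge-O(\lambda_j)$. This proves the second claim.

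For the third, let $\sigma(y)=\Lambda_y(u-1)-\Phi(u-1)\ge0$. By (6.1), $\nu[\sigma]=\delta(t_j+u)$. The inequality $\Lambda_y(b_j)\ge\Phi(b_j)$ gives
$$2(b_j-u+1)(h(y)-t_j)\le\sigma(y)+O(g\lambda_j).$$
Hence $\nu[(h-t_j)^+]=O(\lambda_j)$. Since $\nu[h]=h(x)-1=t_j+O(\lambda_j)$, the negative part satisfies the same bound. ∎

Call a regular $j$ *heavy* if $\delta_j>24C_1L$. In that case $S_j\ge g\delta_j/24$ by (6.5). Call a regular $j$ *split* if it is not heavy and
$$\sum_y\min(\nu_j(y),\nu'_j(y))<1-1/L.$$

**Lemma 9.** *If $j$ is regular and neither heavy nor split, then $S_j\ge-O(g)$.*

*Proof.* Write $z=t_j+1$ and $z'=t_j+b_j/2-1$. Let $\rho$ be $\min(\nu_j,\nu_j')$ normalized to mass 1. Since $\nu_j[\ell_z]=0$ and $\ell_z\le\delta_j$, we have $\rho[\ell_z]\ge-\delta_j/(L-1)\ge-O(1)$. In the same way, Lemma 8 gives $\rho[\ell_{z'}]\ge-O(g)$.

The function $\bar q(v)=\rho[q_\cdot(v)]$ is a monic quadratic with $\bar q\ge\Psi$. The first bound gives $\bar q(z-1)\le\Psi(z)+O(1)\le\bar q(z)+O(1)$, so $\bar q'(z)\ge-O(1)$. The second then gives
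$$\Psi(z')\ge\bar q(z'-1)-O(g)\ge\Psi(z)+(z'-z-1)^2-O(g).$$
Thus $\psi_j(b_j/2-1)\ge b_j^2/4-O(g)$. By (6.2), $\psi_j(b_j)\ge b_j^2-O(g)$, and so $S_j\ge(b_j-g)^2-O(g)$. ∎

### 6.3 Proof of Theorem 2

For regular $j$, the sets $I_j=\{y:|h(y)-t_j|<g/4\}$ are disjoint. By Lemma 8 and Markov's inequality, $\nu_j$ and $\nu_j'$ put mass $O(\lambda_j/g)$ outside $I_j$. So $\max(\nu_j,\nu_j')$ has mass at least $1-O(\lambda_j/g)$ on $I_j$, and at least $1+1/L-O(\lambda_j/g)$ if $j$ is split.

Let $n_{\rm sp}$ and $n_{\rm irr}$ count the split and the irregular indices. Lemma 5 gives
$$\frac{n_{\rm sp}}{L}\le n_{\rm irr}+O\Bigl(\sum_{j\text{ regular}}\lambda_j/g\Bigr).$$
By (6.5), the total surplus of the split indices is therefore at least
$$-C_1gL\,n_{\rm sp}\ \ge\ -O\Bigl(gL^2n_{\rm irr}+L^2\sum_{j\text{ heavy}}\delta_j+(k+1)L^3\Bigr).$$

For large $g$, the first term is absorbed by the surplus $g^2/8$ of each irregular index. The second is absorbed by the surplus $g\delta_j/24$ of each heavy index. The third is $O(kg)$. Lemma 9 covers all other indices, so $\sum_jS_j\ge-O(kg)=-O(\mu)$. The theorem now follows from (6.4). ∎

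### 6.4 Proof of Theorem 3: The Upper Bound

Let $(\pi,Q)$ be the timer of Section 3.1. Let $(\pi^0,Q^0)$ be obtained from it by replacing each $\bar r_i$ with $\rho_i$.

In $(\pi^0,Q^0)$, a stage with a pause state first spends one step in $w_i$. After that its state is drawn from $\rho_i$ at every step, and the stage ends with probability $(1-\varepsilon_i)p_i=p$. So the waiting time is $d$ plus a sum of $k$ independent geometric variables of mean $1/p$.

Let $G_0=(I-Q^0)^{-1}$, and let $\|\cdot\|$ be the maximum absolute row sum. Then $\|G_0\|=O(1/p)$. From any starting state, the expected number of visits to $w_i$ is at most $1+\varepsilon_i/p=O(\varepsilon_i/p)$.

The vector $r_i$ equals $(1-p_i)\rho_i$ plus a nonnegative vector of mass $O(p^2/\varepsilon_{i+2})$, and this second vector vanishes if $i+2>k$. Put $\eta=2/(k+1)$, so that $\varepsilon_i/\varepsilon_{i+2}=p^\eta$ for consecutive pause states. We obtain
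$$\|G_0(Q-Q^0)\|=O(p^{1+\eta}),\qquad\|\pi-\pi^0\|=O(p^{1+\eta}).$$
Hence $G=(I-Q)^{-1}=(I-G_0(Q-Q^0))^{-1}G_0$ exists, and $\|G-G_0\|=O(p^\eta)$.

Since $\mathbb E\tau=\pi G\mathbf 1$ and $\mathbb E\tau^2=\pi(2G^2-G)\mathbf 1$,
$$\mu=d+k/p+O(p^\eta),\qquad\operatorname{Var}\tau=k(1-p)/p^2+O(p^{\eta-1}).$$
The mean is continuous in $p$, so it takes every sufficiently large value. Eliminating $p$ gives
$$\operatorname{Var}\tau=(\mu-d)^2/k-(\mu-d)+O(\mu^{1-\eta}).\qquad∎$$

### 6.5 Proof of Theorem 3: The Lower Bound

Fix $k$ and let $g\to\infty$. We may assume $\operatorname{Var}\tau\le\mu^2/k$. By (6.4) and (6.5), every $S_j$ is $O(gL)$. Hence every $j$ is regular, and

$$b_j=g+O(\sqrt{gL}),\qquad\delta_j=O(L),\qquad\psi_j(b_j)=b_j^2+O(gL). \tag{6.6}$$

#### 6.5.1 Reduction to a Signed Chain

Partition the states into classes $\mathcal C_0,\dots,\mathcal C_k$ according to which of $t_0,\dots,t_k$ is nearest to $h(y)$. Keep the rows $\nu_1,\dots,\nu_k$, and redefine $\nu_0=e_\partial$.

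**Lemma 10.** *Let $\rho$ be $\nu_j$ or $\nu_jP$. Then $\rho[h]=t_j+O(L)$, $\rho(\mathcal C_{j-1})=O(L/g)$, and $\rho(\mathcal C_l)=O(L/g^2)$ for $l\notin\{j,j-1\}$.*

*Proof.* The case $j=0$ is trivial, with $\mathcal C_{-1}=\emptyset$. Let $j\ge1$ and $\nu_j=P(x,\cdot)$. Since $h(x)-2\le\rho[h]\le h(x)$, the first claim follows from Lemma 8.

Put $\sigma(y)=q_y(t_j)-\Psi(t_j)\ge0$. Then $\nu_j[\sigma]=\delta_j$, and
$$\nu_jP[\sigma]\le q_x(t_j+2)-\Psi(t_j)=\delta_j+2(t_j-h(x))+3 .$$
So $\rho[\sigma]=O(L)$. Next apply $q_y\ge\Psi$ at $t_{j+1}$ and at $t_{j-1}$. With (6.6), this gives
$$\sigma(y)\ge2b_j(h(y)-t_j)-O(gL),\qquad\sigma(y)\ge2b_{j-1}(t_{j-1}-h(y))-O(gL).$$
Thus $\sigma\ge g^2/2$ outside $\mathcal C_j\cup\mathcal C_{j-1}$, and Markov's inequality proves the third claim.

The first of the two inequalities also gives $\rho[(h-t_j)^+]=O(L)$. By the first claim, $\rho[(t_j-h)^+]=O(L)$ as well, which proves the second claim. ∎

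Call a matrix indexed by $0,\dots,k$ *near-bidiagonal* if its diagonal entries are $1+O(L/g)$, its $(j,j-1)$ entries are $O(L/g)$, and its other entries are $O(L^2/g^2)$. Products and inverses of such matrices are near-bidiagonal.

By Lemma 10 the matrix $(\nu_j(\mathcal C_l))$ is near-bidiagonal, hence invertible. Since $\operatorname{rank}P\le k+1$, the rows $\nu_0,\dots,\nu_k$ form a basis of the row space of $P$.

Put $\zeta_j=L^{-3j}$ and define the *cores*
$$K_0=\{\partial\},\qquad K_j=\{y:P(y,\mathcal C_j)\ge1-\zeta_j\}\quad(1\le j\le k).$$
The coefficient of $\nu_i$ in $P(y,\cdot)$ is $P(y,\mathcal C_i)+O(L/g)$. So for $j\ge1$, every $y\in K_j$ has $h(y)=1+P(y,\cdot)[h]=t_j+o(g)$. Thus $K_j\subseteq\mathcal C_j$. By Lemma 10 for $\nu_jP$ and Markov's inequality,
$$\nu_j(K_j)=1-O\bigl(L/(g\zeta_j)\bigr)=1-O(g^{-1/2}).$$

The matrix $(\nu_j(K_l))$ is therefore $I+O(g^{-1/2})$. Inverting it and rescaling gives a basis $\omega_0,\dots,\omega_k$ of the row space, consisting of signed measures of total mass 1, with
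$$\omega_j(K_l)=0\quad(l\ne j),\qquad\gamma_j:=\omega_j(K_j)=1+O(g^{-1/2}),\qquad\omega_0=e_\partial .$$
Every row of $P$ is a convex combination of these measures:
$$P(y,\cdot)=\sum_lF_l(y)\,\omega_l,\qquad F_l(y)=P(y,K_l)/\gamma_l\ge0 .$$

Define
$$A_{jl}=\nu_j(K_l)/\gamma_l,\qquad B_{jl}=\nu_j[F_l],\qquad W_{jl}=\omega_j[F_l].$$
Then $\nu_j=\sum_lA_{jl}\omega_l$ and $B=AW$, and the rows of all three matrices sum to 1. By Lemma 10, $A$ and $B$ are near-bidiagonal, with the stronger bound

$$A_{jl},\ B_{jl}=O(L/g^2)\qquad(l\notin\{j,j-1\}). \tag{6.7}$$

Hence $A^{-1}$ and $W$ are near-bidiagonal. In particular $\omega_i(\mathcal C_l)=\mathbf 1_{\{i=l\}}+O(L/g)$, so $F_l(y)=P(y,\mathcal C_l)+O(L/g)$. It follows that $F_l\ge1-2\zeta_l$ on $K_l$ for $l\ge1$. Also $F_0(\partial)=1$.

We regard $W$ as the transition matrix of a signed chain. Put
$$H_j=\omega_j[h]=t_j+O(L),\qquad\Delta_j=H_j-H_{j-1}=(1+o(1))g .$$
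We have $H_0=0$. For $j\ge1$, the measure $\omega_j$ vanishes at $\partial$, so $H_j=1+\sum_lW_{jl}H_l$. This gives

$$W_{j,j-1}=(1+o(1))/g. \tag{6.8}$$

#### 6.5.2 Negative Transition Weights

For $1\le j\le k$, let $\beta_j=g\min_{y\in K_j}F_{j-1}(y)\ge0$. This is the smallest exit rate in the $j$th core, relative to the typical rate $1/g$.

**Lemma 11.** *For $1\le j\le k$:*

1. $\beta_j\le1+o(1)$;
2. $W_{jl}\ge-o(g^{-2})$ *for* $l\notin\{j,j-1,j-2\}$;
3. $W_{j,j-2}\ge-\bigl(\beta_j(1-\beta_{j-1})+o(1)\bigr)g^{-2}$ *if* $j\ge2$.

*Proof.* Consider the nonnegative functions
$$f_l=F_l-\bigl(\min\nolimits_{K_l}F_l\bigr)\mathbf 1_{K_l}-(\beta_{l+1}/g)\mathbf 1_{K_{l+1}},$$
where the last term is omitted for $l=k$. We have $f_l\le2L^{-3}$ on $K_l$, and

$$\omega_i[f_l]=\begin{cases}O(L^{-3})&i=l,\\ W_{l+1,l}-\gamma_{l+1}\beta_{l+1}/g&i=l+1,\\ W_{il}&\text{otherwise.}\end{cases} \tag{6.9}$$

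The first two claims come from the inequality

$$0\le\nu_j[f_l]=\sum_iA_{ji}\,\omega_i[f_l]. \tag{6.10}$$

*First claim.* Take $l=j-1$ in (6.10). The term $i=j-1$ is $O(L^{-2}/g)$, and the terms $i\notin\{j,j-1\}$ are $O(L^3/g^4)$. So $\omega_j[f_{j-1}]\ge-o(1/g)$, and (6.8) gives the claim. For later use, we now have

$$\omega_{l+1}[f_l]=\frac{1-\beta_{l+1}+o(1)}{g}\quad(l<k),\qquad\nu_i[f_l]=O(L^{-3})\quad\text{for all }i,l. \tag{6.11}$$

*Second claim.* In (6.10), the term $i=j$ is $A_{jj}W_{jl}$. By (6.7), the term $i=l$ is $O(L^{-2}g^{-2})$ and the term $i=l+1$ is $O(L/g^3)$. Each remaining term is $O(L/g)\cdot O(L^2/g^2)$. All terms with $i\ne j$ are thus $o(g^{-2})$, as required.

*Third claim.* Let $l=j-2$. We split $f_l$ into two parts. One will be bounded using the basis rows, and the other using a state that attains $\beta_j$.

For $l\ge1$, let $Y^+$ consist of the states $y\notin K_l$ with $P(y,\bigcup_{i>l}\mathcal C_i)\ge\zeta_l/2$. Let $Y^-$ consist of the other states outside $K_l$. These satisfy $P(y,\bigcup_{i<l}\mathcal C_i)\ge\zeta_l/2$. For $l=0$, let $Y^+$ be all states except $\partial$, and let $Y^-=\emptyset$. Lemma 10 and Markov's inequality give

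$$\nu_{l+1}(Y^-)=O\Bigl(\frac{L}{g^2\zeta_l}\Bigr),\qquad\nu_i(Y^+)=O\Bigl(\frac{L}{g^2\zeta_l}\Bigr)\quad(i\le l). \tag{6.12}$$

Put $f^+=f_l\mathbf 1_{Y^+}$ and $f^-=f_l-f^+$. Both are nonnegative, and $W_{jl}=\omega_j[f^-]+\omega_j[f^+]$.

We first bound $f^-$. Since $j-1=l+1$,
$$\nu_{j-1}[f^-]\le2L^{-3}\nu_{j-1}(K_l)+\nu_{j-1}(Y^-)=O(L^{-2}/g).$$
By (6.11), $\nu_i[f^-]=O(L^{-3})$ for all $i$. Now expand $\omega_j$ and $\omega_{j-1}$ in the basis $(\nu_i)$, using the near-bidiagonal matrix $A^{-1}$. Dropping the nonnegative diagonal terms gives

$$\omega_j[f^-]\ge-O(L^{-1}g^{-2}),\qquad\omega_{j-1}[f^-]\ge-O(L^{-2}/g). \tag{6.13}$$

We next bound $f^+$. By (6.11) and (6.13),
$$\omega_{j-1}[f^+]\le(1-\beta_{j-1}+o(1))/g.$$
For $i\le l$ we have $\nu_i[f^+]\le\nu_i(Y^+)$, and for $i>l$ we have $\nu_i[f^+]\le B_{il}$. So $\nu_i[f^+]$ is $O(L/g)$ for $i=j-1$ and $O(L/(g^2\zeta_l))$ for every other $i$. Expanding with $A^{-1}$ again gives
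$$\omega_i[f^+]=O\bigl(L/(g^2\zeta_l)\bigr)\qquad(i\notin\{j,j-1\}).$$

Choose $x\in K_j$ with $F_{j-1}(x)=\beta_j/g$. Then $\sum_{i\ne j}F_i(x)\le2\zeta_j$, and so
$$0\le P(x,\cdot)[f^+]\le F_j(x)\,\omega_j[f^+]+\frac{\beta_j(1-\beta_{j-1})+o(1)}{g^2}+O\Bigl(\frac{L\zeta_j}{g^2\zeta_l}\Bigr).$$
The last term is $o(g^{-2})$, because $\zeta_j/\zeta_l=L^{-6}$. Since $F_j(x)=1-o(1)$, this inequality and (6.13) prove the claim. ∎

#### 6.5.3 The Variance of the Signed Chain

Let $M(y)=\mathbb E_y[\tau(\tau+1)]$, which satisfies $M=PM+2h$ away from $\partial$. Put $U_j=\omega_j[M]-H_j^2$, so that $U_0=0$. Using $H_j=1+\sum_lW_{jl}H_l$, we obtain for $j\ge1$
$$U_j=\sum_lW_{jl}\bigl(U_l+(H_j-H_l)^2\bigr).$$
Define
$$\Gamma_j=\sum_{i=1}^j\Delta_i^2,\qquad D_j=U_j-\Gamma_j,\qquad c_{jl}=(H_j-H_l)^2-\Gamma_j+\Gamma_l .$$
The identity becomes

$$\sum_lW_{jl}(D_j-D_l)=\sum_lW_{jl}\,c_{jl}. \tag{6.14}$$

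Here $c_{jj}=c_{j,j-1}=0$ exactly. For all other $l$,
$$c_{jl}=\bigl((j-l)(j-l-1)+o(1)\bigr)g^2>0 .$$

The right side of (6.14) is $O(L^2)$. The left side is $W_{j,j-1}(D_j-D_{j-1})+O(L^2/g^2)\max_l|D_l|$. Together with (6.8) and $D_0=0$, this shows that $\max_l|D_l|=O(gL^2)$. The error term on the left is therefore $o(1)$.

By Lemma 11, the right side is at least $-2\beta_j(1-\beta_{j-1})-o(1)$ for $j\ge2$, and at least $-o(1)$ for $j=1$. Dividing by $W_{j,j-1}$ and summing over $j$ gives

$$D_k\ge-2g\sum_{j=2}^k\beta_j(1-\beta_{j-1})-o(g). \tag{6.15}$$

It remains to account for the initial distribution. Write $\pi=\sum_l\varphi_l\omega_l$, where $\varphi_l=F_l(y_\pi)\ge0$, and put
$$a=H_k-\mu=\sum_l\varphi_l(H_k-H_l)\ge0.$$
By (6.6), $a=O(\sqrt{gL})$, so $1-\varphi_k=O(\sqrt{L/g})$. It follows that $y_\pi\in K_k$. Hence $\varphi_{k-1}\ge\beta_k/g$, and so $a\ge\beta_k-o(1)$. Now
$$\operatorname{Var}\tau+\mu=\pi[M]-\mu^2=\sum_l\varphi_l\bigl(U_l+(H_k-H_l)^2\bigr)-a^2=\Gamma_k+\sum_l\varphi_l(D_l+c_{kl})-a^2 .$$

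We have $c_{kl}\ge0$ and $\sum_l\varphi_lD_l=D_k+o(g)$. By Cauchy–Schwarz, $\Gamma_k\ge H_k^2/k\ge\mu^2/k+2ga$. Since $a=o(g)$, we also have $2ga-a^2\ge2g\beta_k-o(g)$. Combining these bounds with (6.15),

$$\operatorname{Var}\tau\ \ge\ \frac{\mu^2}{k}-\mu-2g\Bigl(\sum_{j=2}^k\beta_j(1-\beta_{j-1})-\beta_k\Bigr)-o(g). \tag{6.16}$$

By the first claim of Lemma 11, we may replace each $\beta_j$ by $\min(\beta_j,1)$ at a cost of $o(g)$. Set $\beta_{k+1}=1$ and $d_j=\beta_{j+1}(1-\beta_j)$ for $1\le j\le k$. The bracket in (6.16) equals $\sum_{j=1}^kd_j-1$. Each $d_j$ is at most 1, and
$$d_j+d_{j+1}\le\beta_{j+1}+(1-\beta_{j+1})=1 .$$
So the bracket is at most $\lceil k/2\rceil-1=d$. Therefore
$$\operatorname{Var}\tau\ge\frac{\mu^2}{k}-\Bigl(1+\frac{2d}{k}\Bigr)\mu-o(\mu),$$
which matches the upper bound of Section 6.4 and proves Theorem 3. ∎
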